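\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathptmx}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\def\<{\leqslant}
\def\>{\geqslant}
\def\d{\partial}
\def\re{\mathrm{e}}
\def\rd{\mathrm{d}}
\def\rT{\mathrm{T}}
\def\mR{\mathbb{R}}
\def\mZ{\mathbb{Z}}
\def\bE{\mathbf{E}}
\def\cN{\mathcal{N}}
\def\cQ{\mathcal{Q}}
\def\cT{\mathcal{T}}
\def\fS{\mathfrak{S}}
\def\bra{\langle}
\def\ket{\rangle}
\def\x{\times}
\def\eps{\varepsilon}

\begin{document}
\title{\bf\Large A Strict $H$-Theorem for Regular Solutions of the Periodic Boltzmann Equation with Cutoff Hard Potentials, $0<\gamma<1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:}
An entropy dissipation break is a positive time at which the entropy production vanishes. We ask whether the Boltzmann equation can have a break away from equilibrium. The setting is a torus of dimension $n\>2$, a cutoff collision kernel with exponent $-n<\gamma\<1$, and regular solutions, which are continuous, twice continuously differentiable in position, polynomially decaying in momentum and free of vacuum. We prove that at any break the temperature and bulk velocity are spatially constant. For $\gamma\<0$, every positive $C^2$ density profile occurs at a break. For $0<\gamma<1$, a regular solution which starts out of equilibrium has no breaks at all, with no smallness assumption. Under uniform regularity bounds, its entropy production is then bounded from below, pointwise in time, by a positive function of the relative entropy with respect to the global equilibrium. For $\gamma=1$, which includes hard spheres, we exclude nonequilibrium breaks under either of two additional conditions: the solution is dominated by a multiple of the equilibrium, or its density is smooth and close to a constant.

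\medskip
\noindent\textbf{MSC codes:} 35Q20, 82C40, 76P05, 35B40, 35B53, 94A17.

\medskip
\noindent\textbf{Keywords:} Boltzmann equation; $H$-theorem; local Maxwellian; entropy dissipation break; strict Lyapunov functional; position-momentum conditioning.

\section{Introduction}

In kinetic models, dissipation acts on the momentum and not on the position. The relative entropy with respect to the equilibrium therefore has zero time derivative at many nonequilibrium states. As a Lyapunov functional, it has to be supplemented with an argument of Barbashin-Krasovskii-LaSalle (BKL) type \cite{L_1960}, which shows that the system does not remain in such states. Vladimirov developed this viewpoint for dissipative stochastic Hamiltonian systems, first for the Kullback-Leibler relative entropy \cite{V_2023} and then for that of Renyi \cite{V_2026}. He called the moments of zero dissipation \emph{break times}, identified them as those at which the conditional momentum distribution is at equilibrium, and proved that before the equilibrium is reached they are isolated.

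This raises the question of whether breaks happen at all. Any state of zero dissipation can be taken as an initial condition. In order to be visited at a positive time, however, it must have a past in the class of nonnegative solutions. If no nonequilibrium state of zero dissipation has such a past, then the entropy is a strict Lyapunov functional along trajectories, and the BKL argument is not needed.

We study this question for the equation in which the difficulty originated. By Boltzmann's $H$-theorem, the entropy production in a dilute gas vanishes exactly at local Maxwellians, with arbitrary density, bulk velocity and temperature fields. Solutions which are locally Maxwellian over an \emph{interval} of time have been classified since Boltzmann; see \cite{D_1990,G_1965,KB_2026}. Lower bounds on the entropy production \cite{CC_1992,Vil_2003} control only the distance to the local Maxwellian. Desvillettes and Villani \cite{DV_2005} obtained convergence rates by showing, through second-order differential inequalities, that a solution cannot stay close to local Maxwellians for long unless it is close to equilibrium. Their method and the recent work \cite{Lee_2026} operate on time intervals, and pronounced oscillations of the entropy production are seen numerically \cite{FMP_2006}. To our knowledge, it has not been determined which local Maxwellians can be visited at a \emph{single} positive time.

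For regular solutions on a torus, the answer turns out to depend on the exponent $\gamma$ of the relative speed in the cutoff collision kernel. For all $-n<\gamma\<1$, the temperature and bulk velocity at a break are constant. Thus the description of breaks in \cite{V_2023,V_2026} remains valid, even though there is no heat bath to impose a temperature. For soft and Maxwellian kernels ($\gamma\<0$), any positive $C^2$ density is possible. For hard potentials with $0<\gamma<1$, the density must be constant too. This gives our main result: the entropy production of such a gas is strictly positive at all positive times unless the gas starts at equilibrium. For the hard sphere exponent $\gamma=1$, our result is partial. We obtain the same conclusion for solutions dominated by a multiple of the equilibrium, and for smooth densities close to a constant. The unrestricted hard sphere case is left open.

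The proofs follow fast particles backwards from a break and show that their distribution would become negative. Nonnegativity as an obstacle to backward continuation is familiar from the problem of eternal solutions of the spatially homogeneous equation \cite{Vil_2002}. The gain term at large momenta is also the source of pointwise lower bounds \cite{M_2005}, and is used in \cite{EP_2026} to exclude stationary local Maxwellians for a thermostatted gas. For hard spheres, we apply a maximum principle to a second logarithmic derivative, an idea which goes back to differential Harnack inequalities \cite{LY_1986}.

Section~\ref{sec:model} specifies the model, and Section~\ref{sec:rev} reverses time at a break. Section~\ref{sec:iso} finds the conditional momentum distribution at break times and settles the case $\gamma\<0$. Section~\ref{sec:fast} provides an approximation lemma for fast particles, which is applied to $0<\gamma<1$ in Section~\ref{sec:hard} and to $\gamma=1$ in Section~\ref{sec:HS}. Section~\ref{sec:strict} assembles the strict $H$-theorem and its uniform version. Section~\ref{sec:conc} concludes. Two auxiliary estimates for $\gamma=1$ are proved in the appendices.

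\section{Boltzmann Dynamics and Break Times}
\label{sec:model}

Consider particles of unit mass with position $q\in S:=(\mR/2\pi\mZ)^n$, $n\>2$, and momentum $p\in\mR^n$. Let $\Sigma$ be the unit sphere in $\mR^n$, and $\bra p\ket:=\sqrt{1+|p|^2}$. The letters $c$, $C$ denote positive constants which may change from line to line. For $z\in\mR^n$ and $\sigma\in\Sigma$, put
\begin{equation}
\label{zpm}
  z^\pm:=\tfrac12(z\pm|z|\sigma),
  \quad\text{so that}\quad
  z^++z^-=z,\quad |z^+|^2+|z^-|^2=|z|^2 .
\end{equation}
A collision transforms momenta $p$, $w$ into $p':=w+(p-w)^+$ and $w':=w+(p-w)^-$. It preserves $p+w$ and $|p|^2+|w|^2$, and
\begin{equation}
\label{near}
  |p'-p^+|\<|w|,\qquad |w'-p^-|\<|w| .
\end{equation}
The scattering law is given by an even, almost everywhere positive function $b$ on $[-1,1]$ such that $\sigma\mapsto b(\sigma^\rT z/|z|)$ is a probability density function (PDF) on $\Sigma$ for $z\ne0$. This is the angular cutoff assumption, with the total cross section absorbed in the density of the gas. The PDF depends on $z\ne 0$ continuously in $L^1(\Sigma)$, and we write $\bE_z$ for the average over it. For $v\in\Sigma$, the moments $\mu_j:=\bE_v|v^+|^j=\bE_v|v^-|^j$ do not depend on $v$ and decrease strictly to $0$ as $j\to\infty$. Since $b$ is even,
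\begin{equation}
\label{mom}
  \bE_v v^+=v/2,\qquad \mu_2=1/2 .
\end{equation}
For $-n<\gamma\<1$, the Boltzmann equation for the phase space density $f_t(q,p)$ is
\begin{equation}
\label{BE}
  \d_tf_t+p^\rT\d_qf_t=\cQ(f_t):=\cQ^+(f_t)-\nu(f_t)f_t ,
\end{equation}
where the gain term and the collision frequency are
\begin{align*}
  \cQ^+(\varphi)(q,p)&:=\int_{\mR^n}|p-w|^\gamma\,\bE_{p-w}\big(\varphi(q,p')\varphi(q,w')\big)\rd w,\\
  \nu(\varphi)(q,p)&:=\int_{\mR^n}|p-w|^\gamma\varphi(q,w)\rd w .
\end{align*}
Hard spheres have $\gamma=1$, with a constant $b$ when $n=3$.

A continuous function $f:[0,\tau]\x S\x\mR^n\to\mR_+$ is called a \emph{regular solution} if it satisfies (\ref{BE}) in integrated form along the lines $t\mapsto(q+tp,p)$ and, for some $N>n+3$ and all $t$, $q$, $p$,
\begin{equation}
\label{reg}
  f_t(q,p)\<C\bra p\ket^{-N},\qquad
  f_t(\cdot,p)\in C^2(S),\qquad
  g_t(q):=\int_{\mR^n}f_t(q,p)\rd p>0 .
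\end{equation}
Global solutions of this kind are provided, for example, by the near-equilibrium theory \cite{U_1974}. Because $\bra p'\ket\bra w'\ket\>\bra w\ket$, the first bound in (\ref{reg}) makes $\cQ^+(f_t)$ locally bounded. It also gives
\begin{equation}
\label{nu}
  \nu(f_t)(q,p)\<\Lambda(p):=C\bra p\ket^{\max(\gamma,0)}
\end{equation}
and the conservation of total mass, momentum and energy. After a Galilean transformation, the total momentum is zero. The equilibrium with the same conserved quantities is then
$$
  f_*(p):=g_*h_*(p),\qquad
  h_*(p):=(\beta/2\pi)^{n/2}\re^{-\beta|p|^2/2},
$$
where $g_*$ is the mean value of $g_t$ over $S$, and $\beta>0$. As in \cite{V_2023,V_2026}, we factorise $f_t(q,p)=g_t(q)h_t(p\mid q)$ into the position density and the conditional momentum PDF.

The relative entropy and the entropy production are
\begin{align*}
  K(t)&:=\int_{S\x\mR^n} f_t\ln(f_t/f_*)\,\rd q\,\rd p,\\
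  D(\varphi)&:=\frac14\int_{S\x\mR^{2n}}|p-w|^\gamma\,
  \bE_{p-w}J\big(\varphi(q,p')\varphi(q,w'),\varphi(q,p)\varphi(q,w)\big)\rd q\,\rd p\,\rd w .
\end{align*}
Here, $J(x,y):=(x-y)\ln(x/y)$ is extended to $\mR_+^2$ by lower semicontinuity. The $H$-theorem states that $\dot K(t)=-D(f_t)$. This holds at every time if, for instance, the regular solution has a Gaussian lower bound. We do not need this identity in the proofs, and define the set of break times directly by
$$
  \fS:=\{0<t\<\tau:\ D(f_t)=0\}.
$$
We do use the classical equality case \cite{Vil_2002}: a nonzero nonnegative function with finite mass and energy, which satisfies $\varphi(p')\varphi(w')=\varphi(p)\varphi(w)$ almost everywhere, is a Maxwellian. By continuity, this applies to $f_t(q,\cdot)$ for every $t\in\fS$ and $q\in S$.

\section{Time Reversal at a Break}
\label{sec:rev}

Fix $t\in\fS$, and let $F_s(q,p):=f_{t-s}(q,-p)$ for $0\<s\<t$. This nonnegative function satisfies
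\begin{equation}
\label{back}
  \d_sF_s+p^\rT\d_qF_s=\nu(F_s)F_s-\cQ^+(F_s)
\end{equation}
with a local Maxwellian initial condition
\begin{equation}
\label{F0}
  F_0=\re^{\phi},\qquad
  \phi(q,p)=\alpha(q)+a(q)^\rT p-\tfrac12\lambda(q)|p|^2,\qquad \lambda>0 .
\end{equation}
The coefficients $\alpha$, $a$, $\lambda$ are of class $C^2$, because they are linear combinations of $\ln F_0(\cdot,p)$ at finitely many $p$. The gain accumulated along a line, relative to the initial value, is
$$
  I_s(q,p):=\frac{1}{F_0(q,p)}\int_0^s\cQ^+(F_r)(q+rp,p)\rd r .
$$

\begin{lem}
\label{lem:line}
For all $0\<s\<t$, $q\in S$ and $p\in\mR^n$,
\begin{equation}
\label{line}
  1-I_s(q,p)\<\frac{F_s(q+sp,p)}{F_0(q,p)}\<\re^{s\Lambda(p)},
  \qquad
  I_s(q,p)\<\re^{s\Lambda(p)} .
\end{equation}
\end{lem}
\begin{proof}
The function $y(s):=F_s(q+sp,p)\>0$ satisfies $\dot y=\nu y-\cQ^+$ almost everywhere. Hence $-\cQ^+\<\dot y\<\Lambda y$, which gives the first two inequalities. With $G(s):=\int_0^s\nu\,\rd r\<s\Lambda$, the third follows from
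$0\<\re^{-G(s)}y(s)=y(0)-\int_0^s\re^{-G(r)}\cQ^+\rd r$.
\end{proof}

\section{Conditional Momentum PDF at Break Times}
\label{sec:iso}

A temperature gradient changes the logarithm of the freely transported density at speed $R$ by an amount of order $sR^3$. For a velocity gradient, the order is $sR^2$. Both effects are faster than the collision frequency (\ref{nu}), and this conflicts with the last inequality in (\ref{line}).

\begin{thm}
\label{th:iso}
Let $-n<\gamma\<1$. At any break time $t\in\fS$ of a regular solution, $h_t(\cdot\mid q)=h_*$ for all $q\in S$.
\end{thm}
\begin{proof}
The same argument is applied twice to (\ref{F0}). In the first pass, let
$$
  m:=3,\qquad P(q,p):=\tfrac12|p|^2p^\rT\nabla\lambda(q).
$$
In the second pass, when $\lambda$ is known to be constant, let $m:=2$ and $P(q,p):=-p^\rT a'(q)p$, with $a'$ the Jacobian matrix. In both cases, $P$ is homogeneous of degree $m$ in $p$, and, for $r\>0$,
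\begin{align}
\label{T0}
  \phi(q-rp,p)-\phi(q,p)&=O(r\bra p\ket^m),\\
\label{T1}
  \phi(q-rp,p)-\phi(q,p)&=rP(q,p)+O(r\bra p\ket^{m-1}+r^2\bra p\ket^{m+1}).
\end{align}
We claim that
\begin{equation}
\label{Delta}
  \Delta(q,p,\sigma):=P(q,p^+)+P(q,p^-)-P(q,p)\<0
\end{equation}
everywhere. Suppose instead that the maximum $\Delta_*$ of $\Delta$ over $S\x\Sigma\x\Sigma$ is positive, and is attained at $(q_0,v_0,\sigma_0)$. Since $\Delta(q,v,\pm v)=0$, we have $\sigma_0\ne\pm v_0$. By (\ref{zpm}), there is $\vartheta\in(0,1)$ such that $\sqrt{1-\vartheta^2}<|v_0^\pm|<\vartheta$ at $\sigma=\sigma_0$. As $m>\gamma$, we can choose $\kappa>0$ with
\begin{equation}
\label{kappa}
  \kappa\Delta_*\vartheta^m<m-\gamma<\kappa\Delta_* .
\end{equation}
Put $s:=\kappa R^{-m}\ln R$, and let $R\to\infty$.

\emph{The gain under free transport.} For $0\<r\<s$ and $|p|\<R$, consider the ratio
$$
  \rho:=\frac{F_0(q-rp',p')F_0(q-rw',w')}{F_0(q-rp,p)} .
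$$
The conservation laws give $\phi(q,p')+\phi(q,w')-\phi(q,p)=\phi(q,w)$. Hence, by (\ref{near}), (\ref{T1}) and $sR^{m-1/2}\to0$,
\begin{equation}
\label{rho1}
  \rho=F_0(q,w)\,\re^{r\Delta(q,p,\sigma)+o(1)}
  \qquad\text{uniformly for }|w|\<\sqrt R .
\end{equation}
For the other collision partners and large $R$,
\begin{equation}
\label{rho2}
  \rho\<\re^{-c|w|^2},\qquad |w|>\sqrt R .
\end{equation}
Indeed, if $\sqrt R<|w|\<R^2$, then (\ref{T0}) yields
$$
  \ln\rho-\phi(q,w)\<Cs(R+|w|)^m\<C|w|^2R^{-1}\ln R .
$$
If $|w|>R^2$, then the numerator of $\rho$ is at most $C\re^{-c|w|^2}$, since $\min\lambda>0$, and its denominator is at least $\re^{-CR^2}\>\re^{-C|w|}$.

\emph{Intermediate speeds are not depleted.} By the middle inequality in (\ref{line}), the ratio $F_r(q,p')F_r(q,w')/F_0(q-rp,p)$ does not exceed $\rho\,\re^{Cs(R+|w|)}$. The extra factor does not affect the form of (\ref{rho1}), (\ref{rho2}). Also, $\int|p-w|^\gamma F_0(q,w)\rd w\<C\bra p\ket^\gamma$. Therefore, uniformly in $q\in S$ and in the shell $\sqrt{1-\vartheta^2}R\<|p|\<\vartheta R$,
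$$
  I_s(q,p)\<CsR^\gamma\re^{s\Delta_*(\vartheta R)^m}
  \<CR^{\gamma-m+\kappa\Delta_*\vartheta^m}\ln R\to0
$$
by (\ref{kappa}). The first inequality in (\ref{line}) now shows that, for large $R$,
\begin{equation}
\label{half}
  F_r(q,p)\>\tfrac12F_0(q-rp,p),\qquad 0\<r\<s,\quad q\in S,
\end{equation}
throughout this shell.

\emph{The gain at speed $R$ is too large.} Choose $\Delta_1<\Delta_*$ with $\kappa\Delta_1>m-\gamma$. Take $p=Rv_0$, $|w|\<1$ and $\sigma$ in a small fixed neighbourhood of $\sigma_0$. For large $R$, both $p'$ and $w'$ are in the shell, and $\Delta(q_0+rp,v_0,\sigma)\>\Delta_1$ for $r\<s$. The probability of the neighbourhood under $\bE_{p-w}$ is bounded away from zero. Thus (\ref{rho1}), (\ref{half}) give
$$
  I_s(q_0,Rv_0)\>cR^\gamma\int_0^s\re^{rR^m\Delta_1}\rd r
  \>cR^{\gamma-m+\kappa\Delta_1}\to\infty .
$$
But $I_s(q_0,Rv_0)\<\re^{CsR}\to1$ by (\ref{line}). This contradiction proves (\ref{Delta}).

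In the first pass, orthogonal $v,\sigma\in\Sigma$ give $\Delta=-\frac14v^\rT\nabla\lambda$, so $\lambda$ is constant. In the second pass, $\Delta=\frac12(P(q,\sigma)-P(q,v))$ for all $v,\sigma\in\Sigma$, so $v^\rT a'(q)v$ does not depend on $v\in\Sigma$. The same is then true of $(k^\rT v)(\widehat a_k^\rT v)$ for each Fourier coefficient $\widehat a_k$ of $a$. This product vanishes at $v\perp k$, and hence identically, whereby $\widehat a_k=0$ for $k\ne0$. So $a$ is constant as well. Conservation of mass, momentum and energy gives $a=0$ and $\lambda=\beta$.
\end{proof}

When the collision frequency is bounded, there are no further restrictions.

\begin{thm}
\label{th:soft}
Let $-n<\gamma\<0$. For any $\beta>0$ and any positive $g\in C^2(S)$, there is a regular solution with $cf_*\<f\<Cf_*$ and a break time $t\in(0,\tau)$ at which $f_t=gh_*$.
\end{thm}
\begin{proof}
In terms of $\theta:=f/h_*$, equation (\ref{BE}) reads
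$$
  (\d_t+p^\rT\d_q)\theta=\int_{\mR^n}|p-w|^\gamma h_*(w)\big(\bE_{p-w}(\theta(p')\theta(w'))-\theta(p)\theta(w)\big)\rd w .
$$
Consider the Banach algebra of functions on $[-\delta,\delta]\x S\x\mR^n$ which are bounded and continuous together with their first two derivatives in $q$. The right-hand side is a bounded quadratic map on this algebra, with a norm bound independent of $\delta$, because $\sup_p\int|p-w|^\gamma h_*(w)\rd w<\infty$. For small $\delta$, the contraction principle yields a solution with $\theta_0=g$ and $\theta_t(q,p)=g(q-tp)+O(\delta)$ uniformly. It is therefore bounded away from zero. It remains to shift time by $\delta$.
\end{proof}

\section{Dynamics of Fast Particles}
\label{sec:fast}

Now let $0<\gamma\<1$ and $t\in\fS$, and write $g:=g_t$. By Theorem~\ref{th:iso}, $F_0=gh_*$. We observe particles with speed of order $R\>1$ on the time scale of their collisions:
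$$
  u_R(r,q,z):=\frac{F_{r/R^\gamma}(q,Rz)}{h_*(Rz)},\qquad \omega:=R^{1-\gamma}.
$$
The parameter $\omega$ is the order of their mean free path. Lemma~\ref{lem:line} gives
\begin{equation}
\label{ubound}
  0\<u_R(r,q,z)\<C\re^{Cr\bra z\ket},\qquad u_R(0,q,z)=g(q).
\end{equation}
On this scale, the collision partners are almost at rest. This suggests replacing the right-hand side of (\ref{back}) with
$$
  \cN(U)(r,q,z):=|z|^\gamma\Big(g(q)U(r,q,z)-\bE_z\big(U(r,q,z^+)U(r,q,z^-)\big)\Big).
$$
The next lemma justifies the replacement on the set of nonresonant momenta
$$
  Z:=\{z\in\mR^n:\ |z|\<1,\ k^\rT z\ne0\text{ for all }k\in\mZ^n\setminus\{0\}\}.
$$

\begin{lem}
\label{lem:fast}
Let $L>0$, and let $U_R$ be continuous functions on $[0,L]\x S\x\{|z|\<2\}$, bounded uniformly in $R$. Suppose that, uniformly in $r\in[0,L]$ and $q\in S$:

(i) for each $M>0$, $U_R(r,q,z)-U_R(r,q,\widetilde z)\to0$ as $R\to\infty$, uniformly over $|z-\widetilde z|\<M/R$;

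(ii) for each $z_0\in Z$, as $R\to\infty$ and $z\to z_0$,
$$
  U_R(r,q+\omega rz,z)-g(q)-\int_0^r\cN(U_R)(x,q+\omega xz,z)\rd x\to0 .
$$
Then, for every $z\in Z$, $(u_R-U_R)(r,q,z)\to0$ uniformly in $r\in[0,L]$ and $q\in S$.
\end{lem}
\begin{proof}
Since $h_*(p')h_*(w')=h_*(p)h_*(w)$, equation (\ref{back}) becomes
\begin{equation}
\label{ueq}
  (\d_r+\omega z^\rT\d_q)u_R=\nu_Ru_R-\int_{\mR^n} h_*(w)\Big|z-\frac wR\Big|^\gamma\bE_{z-w/R}\big(u_R(z')u_R(z'')\big)\rd w .
\end{equation}
Here, $z':=p'/R$ and $z'':=w'/R$, computed for $p=Rz$, are within $|w|/R$ of $z^+$ and $z^-$ by (\ref{near}). By continuity of $F$ and (\ref{reg}), the coefficient
$$
  \nu_R:=\int_{\mR^n}|z-w/R|^\gamma F_{r/R^\gamma}(q,w)\rd w
$$
converges to $|z|^\gamma g(q)$ uniformly on $[0,L]\x S\x\{|z|\<2\}$. Define
$$
  E_R(r,z):=\sup_{x\<r,\ q\in S}|u_R-U_R|(x,q,z),\qquad
  E(r,z_0):=\limsup_{R\to\infty,\ z\to z_0}E_R(r,z).
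$$
The function $E$ is bounded and Borel measurable for $|z_0|\<1$, and is nondecreasing in $r$.

Fix $z_0\in Z$, integrate (\ref{ueq}) along a line and subtract the relation (ii). By (\ref{ubound}), the region $|w|>M$ contributes at most $C\int_{|w|>M}h_*(w)\re^{C|w|}\rd w$, which tends to $0$ as $M\to\infty$, uniformly in $R$. In the region $|w|\<M$, we make three replacements as $R\to\infty$ and $z\to z_0$. Replacing $|z-w/R|^\gamma\bE_{z-w/R}$ in (\ref{ueq}), and $|z|^\gamma\bE_z$ in $\cN$, with $|z_0|^\gamma\bE_{z_0}$ costs $o(1)$. Replacing $u_R(z')u_R(z'')$ with $U_R(z')U_R(z'')$ at time $x$ costs at most $C(E_R(x,z')+E_R(x,z''))$. Replacing $z'$, $z''$ with $z^\pm$ in $U_R$ costs $o(1)$ by (i). Fatou's lemma for upper limits, followed by $M\to\infty$, gives
$$
  E(r,z_0)\<C\int_0^r\Big(E(x,z_0)+\bE_{z_0}\big(E(x,z_0^+)+E(x,z_0^-)\big)\Big)\rd x ,
$$
with $C$ independent of $z_0$. The points $z_0^\pm$ range over a sphere, which meets every hyperplane in a null set. Hence $z_0^\pm\in Z$ for almost all $\sigma$. The Gronwall-Bellman lemma, applied to $\sup_{z_0\in Z}E(r,z_0)$, shows that this supremum is zero.
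\end{proof}

\section{Position Density for Hard Potentials}
\label{sec:hard}

If $0<\gamma<1$, then $\omega\to\infty$, so a fast particle crosses the torus many times between collisions. It sees only the mean density of the gas, and the reversed dynamics can be solved explicitly in the limit.

\begin{thm}
\label{th:hard}
Let $0<\gamma<1$. At any break time $t\in\fS$ of a regular solution, $f_t=f_*$.
\end{thm}
\begin{proof}
Put $\widetilde g:=g-g_*$ and
$$
  U_R(r,q,z):=g_*+\widetilde g(q-\omega rz)\,\re^{g_*|z|^\gamma r}.
$$
Condition (i) of Lemma~\ref{lem:fast} holds because $\omega/R\to0$. To verify (ii), note that $Y(r):=U_R(r,q+\omega rz,z)$ satisfies $Y(0)=g(q)$ and $\dot Y=|z|^\gamma(g_*Y-g_*^2)$. Therefore, by (\ref{zpm}),
\begin{equation}
\label{res}
\begin{split}
  &\cN(U_R)(r,q+\omega rz,z)-\dot Y(r)\\
  &\qquad=|z|^\gamma\Big(\widetilde g(q+\omega rz)Y(r)-\bE_z\big(g_*A_++g_*A_-+A_+A_-\big)\Big),
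\end{split}
\end{equation}
where $A_\pm:=\widetilde g(q+\omega rz^\mp)\re^{g_*|z^\pm|^\gamma r}$. We have to show that the time integral of (\ref{res}) tends to zero. By uniform approximation, it suffices to do this when $\widetilde g$ on the right-hand side is a trigonometric polynomial with zero mean. That side is then the $\bE_z$-average of a finite sum of terms $A\re^{(\chi+i\omega\Omega)r}$, where $A$ and the real number $\chi$ are bounded and independent of $r$, and
$$
  \Omega=k^\rT z^++l^\rT z^-=\tfrac12(k+l)^\rT z+\tfrac12|z|(k-l)^\rT\sigma,
  \qquad (k,l)\in\mZ^{2n}\setminus\{0\}.
$$
The integral of such a term over a subinterval of $[0,L]$ is at most $C\min(1,|\omega\Omega|^{-1})$ in modulus. At $z=z_0\in Z$, we have $\Omega\ne0$ for all $\sigma$ if $k=l$, and for almost all $\sigma$ if $k\ne l$. Dominated convergence and the continuity of $\bE_z$ in $z$ now give (ii).

Since $u_R\>0$ and $L$ is arbitrary, Lemma~\ref{lem:fast} implies that
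$$
  g_*+\widetilde g(q)\,\re^{g_*|z|^\gamma r}\>0,\qquad r\>0,\quad q\in S,\quad z\in Z .
$$
Letting $r\to\infty$ yields $\widetilde g\>0$. As $\widetilde g$ has zero mean, it vanishes.
\end{proof}

\section{The Hard Sphere Exponent}
\label{sec:HS}

If $\gamma=1$, then $\omega=1$ and there is no averaging. Instead, the limit depends on $r$ and $z$ only through the displacement $y=rz$. Write $y=\ell v$, with $\ell\>0$ and $v\in\Sigma$, and put
$$
  \cT:=\d_\ell+v^\rT\d_q,\qquad c_\pm:=|v^\pm| .
$$
Thus $\cT$ is the derivative along the rays $r\mapsto(q+rv,\ell+r,v)$. For a function $\varphi(q,\ell,v)$, we abbreviate $\varphi^\pm:=\varphi(q,c_\pm\ell,v^\pm/c_\pm)$, which is its value at $y^\pm$. The limiting problem is
\begin{equation}
\label{Psi}
  \cT\Psi=g\Psi-\bE_v(\Psi^+\Psi^-),\qquad \Psi|_{\ell=0}=g .
\end{equation}

\begin{lem}
\label{lem:Psi}
For any positive $g\in C^2(S)$, problem (\ref{Psi}) has a global solution, with $\Psi$, $\d_\ell\Psi$, $\d_\ell^2\Psi$ continuous on $S\x\mR_+\x\Sigma$. If $\gamma=1$ and $g=g_t$ for some $t\in\fS$, then $\Psi>0$ everywhere and
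\begin{equation}
\label{lim}
  \Psi(q,r|z|,z/|z|)=\lim_{R\to\infty}u_R(r,q,z),\qquad z\in Z .
\end{equation}
\end{lem}
\begin{proof}
Integration along rays turns (\ref{Psi}) into a Volterra equation for a continuous function of $y$ with values in $C^2(S)$. The contraction principle solves it for small $|y|$. Suppose the solution is known for $|y|\<L$. If $|y|\<\sqrt2L$, then $\min(|y^+|,|y^-|)\<L$ by (\ref{zpm}), so one factor in $\Psi^+\Psi^-$ is already known. The equation for the extension is thus affine, and Picard iterations converge for $|y|\<\sqrt2L$. This gives a global solution. Equation (\ref{Psi}) shows that $\d_\ell\Psi$ is continuous with values in $C^1(S)$. Differentiating it in $\ell$ then shows that $\d_\ell^2\Psi$ is continuous.

The left-hand side of (\ref{lim}) satisfies the conditions of Lemma~\ref{lem:fast}, with zero error in (ii). This proves (\ref{lim}) and, since $Z$ is dense in the unit ball, $\Psi\>0$. If $\Psi$ had zeros, take one with the smallest $\ell$, which is positive. There $\Psi^+\Psi^->0$ for almost all $\sigma$, so $\cT\Psi<0$, and $\Psi$ would be negative further along the ray.
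\end{proof}

Our first result for $\gamma=1$ is a Liouville theorem for (\ref{Psi}), which needs no smallness. Its hypothesis says that Renyi's relative entropy of infinite order, $\ln\sup(f_s/f_*)$, is bounded just before the break.

\begin{thm}
\label{th:dom}
Let $\gamma=1$, and let $t\in\fS$ be a break time of a regular solution. Suppose that, for some $C$ and $t_0\in[0,t)$,
\begin{equation}
\label{dom}
  f_s\<Cf_*,\qquad t_0\<s\<t .
\end{equation}
Then $f_t=f_*$.
\end{thm}
\begin{proof}
By (\ref{lim}), (\ref{dom}), $B:=\sup\Psi$ is finite. Put $\Gamma:=\Psi^+\Psi^-/\Psi$ and $\Phi:=\d_\ell^2\ln\Psi$, so that
\begin{equation}
\label{log}
  \cT\ln\Psi=g-\bE_v\Gamma .
\end{equation}
With $g_{\min}:=\min g$, choose $m\>1$ such that $4B\mu_m<g_{\min}$. Let $L:=2m/g_{\min}$, and let $\kappa$ be the minimum of $\Phi$ over the compact set $\{\ell\<2L\}$.

\emph{The minimum is global.} For $0\<\delta\<\ell$, define
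$$
  W(q,\ell,v,\delta):=\re^{-\kappa\delta^2/2}\sqrt{\Psi(q,\ell-\delta,v)\Psi(q,\ell+\delta,v)} ,
$$
and let $W^\pm$ include the substitution $\delta\mapsto c_\pm\delta$. By the choice of $\kappa$, $W\>\Psi$ for $\ell\<L$. At fixed $\delta$, the relation (\ref{log}), the inequality of arithmetic and geometric means, and $c_+^2+c_-^2=1$ give
$$
  \cT\ln W\<g-\bE_v\sqrt{\Gamma|_{\ell-\delta}\,\Gamma|_{\ell+\delta}}=g-\bE_v(W^+W^-)/W .
$$
Let $Y:=\Psi-W$ and $X:=\sup_{\ell>0}\ell^{-m}\max(Y,0)$, with the supremum also over $q$, $v$, $\delta$. It is finite, because $Y\<B$ everywhere and $Y\<0$ for $\ell\<L$. Since $W\>\Psi-\max(Y,0)\>0$,
$$
  \Psi^+\Psi^--W^+W^-\<BX\ell^m(c_+^m+c_-^m).
$$
Hence $\cT Y\>gY-2B\mu_mX\ell^m$. Integrate this along a ray to infinity, using $Y\<B$ to discard the boundary term. For $\ell\>L$, we have $(1+r/\ell)^m\<\re^{g_{\min}r/2}$, and so
$$
  Y\<2B\mu_mX\int_0^\infty\re^{-g_{\min}r}(\ell+r)^m\rd r\<\frac{4B\mu_m}{g_{\min}}X\ell^m .
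$$
By the choice of $m$, it follows that $X=0$, that is, $W\>\Psi$ everywhere. Letting $\delta\to0$ shows that $V:=\Phi-\kappa\>0$ everywhere. By construction, $V$ has a zero.

\emph{The zeros propagate.} Differentiate the integrated form of (\ref{log}) twice in $\ell$. Using $c_+^2+c_-^2=1$ again, we obtain
\begin{equation}
\label{Boch}
  \cT V=V\,\bE_v\Gamma-\bE_v\Big(\Gamma\big(c_+^2V^++c_-^2V^-+(\d_\ell\ln\Gamma)^2\big)\Big).
\end{equation}
Suppose $V(q,\ell,v)=0$. As $\cT V\<V\bE_v\Gamma$, the function $V$ vanishes along the ray issuing from this point. So does the last term in (\ref{Boch}). Since $b>0$ almost everywhere and $V$ is continuous, this gives
$$
  V(q,(v^\rT\widetilde v)\ell,\widetilde v)=0
  \quad\text{for all }\widetilde v\in\Sigma\text{ with }v^\rT\widetilde v\>0 .
$$
Take $\widetilde v\perp v$ and apply the same rule twice more. This shows that $V(q,0,\cdot)=0$ on all of $\Sigma$. Rays from these points reach every position in $S$, where the argument can be repeated. Hence $\Phi=\kappa$ everywhere at $\ell=0$.

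At $\ell=0$, equation (\ref{log}) gives $\d_\ell\ln\Psi=-v^\rT\nabla\ln g$. Then $\d_\ell\Gamma=0$ there, since $v^++v^-=v$, and so $\Phi=v^\rT(\ln g)''v$. Thus the periodic function $\ln g$ has a constant Hessian matrix, and is therefore constant.
\end{proof}

Condition (\ref{dom}) is not supplied by the near-equilibrium theory \cite{U_1974}, which controls $(f-f_*)/\sqrt{f_*}$. The second result for $\gamma=1$ covers that regime and assumes nothing about the tails beyond (\ref{reg}).

\begin{thm}
\label{th:small}
Let $\gamma=1$. There is $c_0>0$, depending only on $n$, $b$, $g_*$, with the following property. If $t\in\fS$ is a break time of a regular solution, and $\xi:=g_t/g_*-1$ belongs to $C^{5n}(S)$ and satisfies
\begin{equation}
\label{small}
  \|\xi\|_\infty\,\|\xi\|_{C^{5n}}^3<c_0 ,
\end{equation}
then $f_t=f_*$.
\end{thm}
\begin{proof}
All constants in this proof depend only on $n$, $b$, $g_*$. Multiply $q$ and $\ell$ by $g_*$, which changes the period to $2\pi g_*$, and write $\Psi=g_*(1+\psi)$. Then $\psi>-1$ by Lemma~\ref{lem:Psi}, and
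\begin{equation}
\label{psi}
  \cT\psi=\psi+\xi-2\bE_v\psi^++\big(\xi\psi-\bE_v(\psi^+\psi^-)\big),\qquad\psi|_{\ell=0}=\xi .
\end{equation}
Let $\eps:=\|\xi\|_\infty$ and $H:=\|\xi\|_{C^{5n}}$, and suppose $\eps>0$. We will show that $\eps H^3\>c$. Let $c_1\<1/100$ be a small constant, specified below. We may assume $\eps<c_1$, since $H\>\eps$. Put $\kappa:=1.02$, and define $L>0$ by $\eps\,\re^{\kappa L/\sqrt2}=c_1$.

Let $A(\ell)$ be the maximum of $|\psi|$ over $S\x[0,\ell]\x\Sigma$. As long as $A(\ell/\sqrt2)\<1$, one of $|\psi^\pm|$ is at most $1$, so that $|\psi^+\psi^-|\<|\psi^+|+|\psi^-|$. Then (\ref{psi}) implies
$$
  A(\ell)\<\eps\,\re^{\kappa\ell}+\int_0^\ell\big(1.01A(r)+4\bE_vA(c_+r)\big)\rd r ,
$$
and Lemma~\ref{lem:Gron} of Appendix~\ref{sec:Gron} gives $A(\ell)\<C\eps\,\re^{\kappa\ell}$. If $Cc_1<1$, then $A$ cannot reach $1$ on $[0,L/\sqrt2]$, and hence this bound holds on all of $[0,L]$.

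Since $c_++c_-\<\sqrt2$, the terms in parentheses in (\ref{psi}) are at most $C\eps^2\re^{\sqrt2\kappa\ell}$ in modulus for $\ell\<L$. Let $\psi_1$ solve the linear problem obtained by deleting them. Lemma~\ref{lem:Gron}, now with the exponent $\sqrt2\kappa$, yields
$$
  |\psi-\psi_1|\<C\eps^2\re^{\sqrt2\kappa L}=Cc_1^2\<1,\qquad \ell\<L,
$$
if $c_1$ is small enough. Thus $2+\psi_1\>0$ for $\ell\<L$.

The Fourier coefficients of $\psi_1$ in $q$ are $\widehat\xi_k\eta_k$, $k\in g_*^{-1}\mZ^n$, where
\begin{equation}
\label{eta}
  \d_\ell\eta_k=(1-ik^\rT v)\eta_k+1-2\bE_v\eta_k^+,\qquad\eta_k|_{\ell=0}=1 .
\end{equation}
As $\widehat\xi_0=0$, the nonnegative function $2+\psi_1$ has mean value $2$. Therefore, $|\widehat\xi_k\eta_k|\<2$ for $\ell\<L$. On the other hand, Lemma~\ref{lem:mode} of Appendix~\ref{sec:mode} gives $1+\max_{\ell\<L,\,v}|\eta_k|\>c\,\re^{0.98L}$, uniformly in $k\ne0$. Since $0.98\sqrt2/\kappa>4/3$, we conclude that
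$$
  |\widehat\xi_k|\<C\re^{-0.98L}\<C\eps^{4/3}.
$$
Also, $|\widehat\xi_k|\<CH|k|^{-5n}$. Summing the first bound over $0<|k|\<\rho$ and the second over $|k|>\rho$ gives $\eps\<C(\rho^n\eps^{4/3}+H\rho^{-4n})$ for every $\rho>0$. The choice $\rho^{5n}=H\eps^{-4/3}$ leads to $\eps\<CH^{1/5}\eps^{16/15}$, that is, $\eps H^3\>c$.
\end{proof}

\section{Strict Entropy Dissipation}
\label{sec:strict}

It remains to exclude arrival at the equilibrium in finite time. We use time-dependent Gaussian weights, a standard device; see, for example, \cite{U_2001}.

\begin{lem}
\label{lem:uniq}
If a regular solution satisfies $f_t=f_*$ at some $t\in(0,\tau]$, then $f_0=f_*$.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:line}, $F_s\<C\re^{-2a\bra p\ket^2}$ for $0\<s\<t$, with $a:=\beta/8$. For $\lambda>0$, let $X$ be the supremum of $|F_s-f_*|\re^{(2a-\lambda s)\bra p\ket^2}$ over $q$, $p$ and $s\<\min(t,a/\lambda)$. It is finite. By bilinearity and conservation of energy in collisions,
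$$
  |\cQ(F_s)|=|\cQ(F_s)-\cQ(f_*)|\<CX\bra p\ket\re^{-(2a-\lambda s)\bra p\ket^2},
$$
with $C$ independent of $\lambda$. Integration along lines gives $X\<CX/\lambda$, so $X=0$ for $\lambda=2C$. The argument can be repeated with the same time step until $s=t$.
\end{proof}

The main result is now a combination of the preceding statements.

\begin{thm}
\label{th:main}
Let $f$ be a regular solution of (\ref{BE}) on $[0,\tau]$ with $f_0\ne f_*$.

(a) If $0<\gamma<1$, then $D(f_t)>0$ for every $t\in(0,\tau]$.

(b) If $\gamma=1$, then $D(f_t)>0$ for every $t\in(0,\tau]$ at which (\ref{dom}) or (\ref{small}) holds.

\noindent The conclusion of (a) is false for every $-n<\gamma\<0$, even among solutions satisfying (\ref{dom}).
\end{thm}
\begin{proof}
If such a time $t$ were in $\fS$, then Theorem~\ref{th:hard}, \ref{th:dom} or \ref{th:small} would give $f_t=f_*$, contrary to Lemma~\ref{lem:uniq}. The last assertion is Theorem~\ref{th:soft} with a nonconstant $g$.
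\end{proof}

In particular, a nonequilibrium regular hard sphere solution whose density stays sufficiently close to $g_*$ in $C^{5n}(S)$ has no breaks.

For arbitrary densities, the entropy production admits no positive lower bound in terms of the relative entropy, since it vanishes at every local Maxwellian. Such a bound does hold for densities which have a regular past of a given duration.

\begin{thm}
\label{th:mod}
Let $0<\gamma<1$, $N>n+3$ and $A,\delta>0$. There is a nondecreasing function $\Theta:(0,\infty)\to(0,1]$, depending only on these parameters and on $n$, $b$, such that
\begin{equation}
\label{mod}
  D(f_t)\>\Theta(K(t))
\end{equation}
whenever $t\>\delta$, $K(t)>0$, and $f$ is a regular solution of class $C^3$ in $(q,p)$ with
\begin{equation}
\label{apr}
  \max_{0\<j\<3}|\d_{q,p}^jf_s|\<A\bra p\ket^{-N},\qquad g_s\>1/A,\qquad t-\delta\<s\<t .
\end{equation}
\end{thm}
\begin{proof}
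Let $\Theta(\eps)$ be the smaller of $1$ and the infimum of $D(f_t)$ over all such $f$, $t$ with $K(t)\>\eps$. Suppose $\Theta(\eps)=0$, and take a minimising sequence, shifted in time so that $t=\delta$. By (\ref{apr}) and (\ref{BE}), it is locally equicontinuous in $(s,q,p)$. A subsequence therefore converges locally uniformly. By dominated convergence and (\ref{apr}), the limit is a regular solution on $[0,\delta]$.

Fatou's lemma shows that $\delta$ is a break time of the limit, so its relative entropy at that time is zero by Theorem~\ref{th:hard}. However, the conserved quantities and $\int f_\delta\ln f_\delta$ converge along the subsequence, by the decay in (\ref{apr}). Hence so do the relative entropies, which are all at least $\eps$. This is a contradiction.
\end{proof}

Consider a global solution with $0<\gamma<1$ which obeys the bounds (\ref{apr}) at all times, and for which $\dot K=-D$. Theorem~\ref{th:mod} gives the closed first-order inequality $\dot K\<-\Theta(K)$ for $t\>\delta$ whenever $K>0$. This implies $K(t)\to0$ directly, without an invariance principle or higher time derivatives. The function $\Theta$ is obtained by compactness, so (\ref{mod}) does not replace the explicit rates of \cite{DV_2005}.

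\section{Conclusion}
\label{sec:conc}

We have determined the states at which a regular solution of the periodic cutoff Boltzmann equation with $-n<\gamma<1$ can have an entropy dissipation break. For $\gamma\<0$, they are the products of a positive $C^2$ position density and the equilibrium momentum PDF. For $0<\gamma<1$, the only such state is the equilibrium, so the entropy production along a nonequilibrium trajectory never vanishes at a positive time.

For hard spheres, we have shown that a break state has constant temperature and bulk velocity, and that it is the equilibrium under either of the conditions (\ref{dom}), (\ref{small}). We have not removed these conditions. By Lemma~\ref{lem:Psi}, it would suffice to prove that the solution of (\ref{Psi}) takes a nonpositive value for every nonconstant positive $g\in C^2(S)$. The proof of Theorem~\ref{th:dom} shows that any counterexample to this statement has an unbounded $\Psi$.

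\appendix
\section{An integral inequality with a contracted argument}
\label{sec:Gron}

The following estimate is used in the proof of Theorem~\ref{th:small}.

\begin{lem}
\label{lem:Gron}
Let $0\<\lambda<\kappa$ and $a\>0$. Suppose a continuous function $A:[0,L]\to\mR_+$ satisfies
$$
  A(\ell)\<a\,\re^{\kappa\ell}+\int_0^\ell\big(\lambda A(r)+4\bE_vA(c_+r)\big)\rd r,\qquad 0\<\ell\<L .
$$
Then $A(\ell)\<Ca\,\re^{\kappa\ell}$, where $C$ depends only on $\lambda$, $\kappa$, $n$, $b$.
\end{lem}
\begin{proof}
Since $c_+<1$ almost surely, there is $\ell_0$ such that $4\bE_v\re^{-\kappa(1-c_+)r}\<(\kappa-\lambda)/2$ for $r\>\ell_0$. The Gronwall-Bellman lemma for the running maximum of $A$ gives $A\<Ca$ on $[0,\min(\ell_0,L)]$. Splitting the integral at $\ell_0$ shows that $X:=\max_{\ell\<L}A(\ell)\re^{-\kappa\ell}$ satisfies $X\<Ca+\frac{\lambda+\kappa}{2\kappa}X$, which proves the claim.
\end{proof}

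\section{Growth of the linearised modes}
\label{sec:mode}

The linear Volterra problem (\ref{eta}) has a unique solution, which is smooth in $\ell$. Its growth is detected through a high derivative, for which the gain term is weak.

\begin{lem}
\label{lem:mode}
For any $k_0>0$ and $0<\vartheta<1$, there is $c>0$, depending only on $k_0$, $\vartheta$, $n$, $b$, such that
$$
  1+\max_{\ell\<L,\ v\in\Sigma}|\eta_k(\ell,v)|\>c\,\re^{\vartheta L},\qquad L\>0,\quad |k|\>k_0 .
$$
\end{lem}
\begin{proof}
For $j\>1$, the derivatives $\zeta_j:=\d_\ell^j\eta_k$ satisfy
\begin{equation}
\label{zeta}
  \zeta_{j+1}=\d_\ell\zeta_j=(1-ik^\rT v)\zeta_j-2\bE_v(c_+^j\zeta_j^+).
\end{equation}
Let $a_j:=\max_v|\zeta_j(0,v)|$. From (\ref{eta}), (\ref{zeta}), (\ref{mom}), we find $\zeta_1(0,v)=-ik^\rT v$ and $\zeta_2(0,v)=-(k^\rT v)^2$. Evaluating (\ref{zeta}) at $\ell=0$ and at a maximiser of $|\zeta_j(0,\cdot)|$ gives
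$$
  a_3\>\big(\sqrt{1+|k|^2}-1\big)|k|^2,\qquad
  a_{j+1}\>(1-2\mu_j)a_j,\quad j\>3,
$$
where $2\mu_j<2\mu_2=1$. Fix $j\>3$ with $2\mu_j<1-\vartheta$. These inequalities bound $a_j$ away from zero for $|k|\>k_0$. By induction, $\zeta_j(0,v)=(-ik^\rT v)^j+O(|k|^{j-1})$ as $|k|\to\infty$. Hence $a_j\>c(3+|k|)^j$ for all $|k|\>k_0$.

Consider a point at which $|\zeta_j|\re^{-\vartheta\ell}$ attains its maximum over $[0,L]\x\Sigma$. There $|\zeta_j|$ is positive and is not less than any of the values $|\zeta_j^+|$. So (\ref{zeta}) gives $\d_\ell|\zeta_j|\>(1-2\mu_j)|\zeta_j|>\vartheta|\zeta_j|$, which is possible only if $\ell=L$. Therefore,
$$
  \max_v|\zeta_j(L,v)|\>a_j\re^{\vartheta L}\>c(3+|k|)^j\re^{\vartheta L}.
$$
Finally, (\ref{eta}), (\ref{zeta}) imply $\max|\zeta_j|\<(3+|k|)^j(1+\max|\eta_k|)$, with both maxima over $[0,L]\x\Sigma$. Comparing the two bounds completes the proof.
\end{proof}

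\end{document}
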